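# THE VALUE OF AN IMPERFECT ROUTER IN DISTILLATION WITH GAUSSIAN FEATURES: A LOW-DEGREE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective Knowledge Distillation (KD) uses a router to flag the inputs on which a teacher should be trusted. We ask how much a student can gain from a router that makes mistakes. We consider a well-specified binary logistic student with bounded weights, $d$ Gaussian features, and $n$ samples. The router flags at least a constant fraction $q$ of the inputs. The teacher is exact on at least a fraction $p$ of these and arbitrary elsewhere. For $p<1$, one-pass Stochastic Gradient Descent (SGD) with routed targets has worst-case squared error $\Omega(d/n)$, even under oracle routing. For every $p,q>0$ we give a polynomial-time student with a polynomially smaller error. Up to logarithms and an additive $1/n$, its error is $(d/n)^{3/2}$ for $p>2/3$, $(d/n)^{7/6}$ for $p>8/15$, $(d/n)^{11/10}$ for $p>16/35$, and so on through the Wallis numbers. Between consecutive thresholds we prove matching lower bounds for low-degree polynomial estimators, when $q$ is a sufficiently small constant and $n$ is below an explicit power of $d$. Above that power the error falls to $\tilde O(1/n)$. As $p\to0$, the exponents in both bounds are $1+(1+o(1))p^2/\pi$, whatever the value of $q$.

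## 1 INTRODUCTION

A pretrained teacher may reproduce the Bayes Class Probabilities (BCPs) on part of the student's domain and be wrong on the rest. Anonymous (2027) call it a *partially expert teacher (PET)*. They bound the error of SGD when each input is routed to the label or to the teacher, and find the routing that minimizes this bound. That routing depends on the unknown BCPs, so their method thresholds an uncertainty score instead.

The score is informative but imperfect. In their controlled experiments, the rank correlation between epistemic uncertainty and teacher error is between 0.69 and 0.83. This leaves two questions. What can be guaranteed from a router that is right only a fraction of the time? And is choosing a target for each sample the best use of it?

Routing replaces the label noise on a constant fraction of the inputs, which improves the constant in the rate $d/n$. We show that the exponent can be improved, and that the limit for low-degree estimators is set by a one-dimensional moment problem.

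**Contributions** All results concern a well-specified binary logistic student with bounded weights on Gaussian features. The router has constant *coverage* $q$ and *precision* $p$, and the teacher annotates $N$ inputs, of which $n\ge d$ are labeled.

- **A rate beyond routing.** Let $m\ge2$ be such that precision $p$ prevents the teacher from hiding $m+1$ moments (Definition 1). If the teacher is exact where it is expert, a polynomial-time student has error $\tilde O\big((d/n)(d/N)^{1/(m-1)}+1/n\big)$.
- **A matching low-degree lower bound.** If $m$ moments can be hidden at some precision above $p$, low-degree estimators cannot improve this rate for $N\ll d^{(m+1)/2}$. Exhaustive search attains $O(1/n)$, so the obstacle is not a lack of information.
- **Closed-form thresholds.** The supremum, over all coverages, of the precision at which $m$ moments can be hidden is exactly $\prod_{l=1}^{\lfloor m/4\rfloor}\frac{2l}{2l+1}$. Requiring full coverage lowers it only by a factor $1-o(1)$ as $m\to\infty$.

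## 2 RELATED WORKS

**Theoretical Analysis of KD** Menon et al. (2021) treat the teacher as an estimate of the BCPs. Safaryan et al. (2023), Morad et al. (2026), and Xie et al. (2026) quantify how soft labels reduce the noise of SGD. Anonymous (2027) make this trade-off depend on the input. These works analyze specified training rules. We optimize over the student's algorithm and treat the router's accuracy as a parameter.

**Regression with Untrusted Responses** Combining trusted and untrusted data is the semi-verified model of Charikar et al. (2017). The standard approach decodes a short list from the untrusted data and selects from it with the trusted data. For regression with inlier fraction $p$, Karmalkar et al. (2019) and Raghavendra & Yau (2020) decode in time $d^{\mathrm{poly}(1/p)}$. Diakonikolas et al. (2021) prove a statistical query lower bound of $d^{\Omega(1/\sqrt p)}$ by moment matching. Recent work finds computational gaps for adaptively contaminated responses (Diakonikolas et al., 2026) and for heteroskedastic noise (Compton & Schramm, 2026).

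In these regression models the clean samples have well-behaved features, whereas a PET can be expert on an arbitrary region. To our knowledge, earlier work gives neither the rates between $d/n$ and $1/n$ that arise when labels take part in the decoding, nor thresholds for an imperfect inlier flag.

**Moment Methods and Low-Degree Bounds** Hiding $m$ moments means having generative exponent above $m$ in the sense of Damian et al. (2024). Extracting a subspace from conditional Hermite moments follows Damian et al. (2025) and Diakonikolas et al. (2025). Montanari & Richard (2014) showed that side information helps in tensor estimation. Here its strength depends on the student's current error, and the tensor need not have low rank.

Our lower bound adapts the cumulant method of Schramm & Wein (2022). Our analysis of the moment problem uses the classical Christoffel bound on an atom (Akhiezer, 1965), the weighted polynomial inequality of Mhaskar & Saff (1984), and discrete Gaussians as in Bruna et al. (2021). We reprove the forms we need.

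## 3 ANALYSIS OF LEARNING WITH AN IMPERFECT ROUTER

We first set up the model and two benchmarks, then state the upper and lower bounds, and finally compute their exponent. Proofs are deferred to Appendix B.

### 3.1 KD Setup

**Learning Framework** An input has features $h\in\mathbb R^d$, a label $y\in\{0,1\}$, a teacher logit $t\in\mathbb R$, and a router flag $\lambda\in\{0,1\}$. The student predicts $\sigma(\theta^\top h)$, where $\sigma$ is the logistic function. This is the linear head of Proposition 3 in Anonymous (2027), with two classes and no intercept. The teacher and router may use more of the input than $h$, so $(t,\lambda)$ may be random given $h$.

We observe $N$ i.i.d. copies of $(h,t,\lambda)$ and the labels of the first $n$, where $2\le d\le n\le N$. The *error* of $\hat\theta$ is $\mathbb E\|\hat\theta-\theta^*\|^2$. The excess cross-entropy risk is at most one eighth of it.

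**Assumptions**

*AS1 (Gaussian features).* $h\sim\mathcal N(0,I_d)$.

*AS2 (Realizable BCPs).* $\Pr(y=1\mid h,t,\lambda)=\sigma(\theta^{*\top}h)$, with $\|\theta^*\|\le1$.

*AS3 (Coverage and precision).* $\Pr(\lambda=1)\ge q$ and $\Pr(|t-\theta^{*\top}h|\le\nu\mid\lambda=1)\ge p$.

Let $\mathcal T(p,q,\nu)$ be the class of such distributions, for $p,q\in(0,1]$ and $\nu\ge0$. Neither the location nor the size of the teacher's mistakes is restricted. Taking $q=1$ describes a PET without a router. Constants $c,C$ may depend on $p,q,m$ only.

**Hidden Moments** Let $H_j$ be the Hermite polynomials, orthonormal under the standard Gaussian density $\varphi$.

**Definition 1.** A random triple $(z,r,\lambda)\in\mathbb R^2\times\{0,1\}$ with $z\sim\mathcal N(0,1)$ *hides $m$ moments* if $\mathbb E[H_j(z)\mid r,\lambda]=0$ for $1\le j\le m$. Set

$$\Gamma_m(q):=\sup\big\{\Pr(r=z\mid\lambda=1):\ (z,r,\lambda)\text{ hides }m\text{ moments},\ \Pr(\lambda=1)\ge q\big\}.$$

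Here $z$ represents the correction that the student's logit needs, and $r$ the correction that the teacher proposes. The threshold $\Gamma_m(q)$ is nonincreasing in both $m$ and $q$.

### 3.2 Rate Analysis

The first benchmark is routing itself. Consider one pass of

$$\theta^{j+1}=\theta^j-\alpha_j\big(\sigma(\theta^{j\top}h_j)-(1-\lambda_j)y_j-\lambda_j\sigma(t_j)\big)h_j, \tag{1}$$

with deterministic step sizes $\alpha_j\ge0$ and weights $\lambda_j\in[0,1]$. Let the teacher be exact with probability $p$, independently of $h$. Otherwise let it follow the Dirichlet model of Anonymous (2027), with zero bias and concentration 1. With every input flagged, this instance belongs to $\mathcal T(p,q,0)$.

**Proposition 1.** *In this instance, let $\lambda_j$ depend on $\theta^*$, the past, $h_j$, and whether the teacher is exact, but not on the current label or Dirichlet draw. Then*

$$\mathbb E\|\theta^n-\theta^*\|^2\ge\min\Big\{\tfrac12\|\theta^0-\theta^*\|^2,\ \frac{(1-p)(d-1)}{4n}\Big\}.$$

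This covers the oracle rule of Anonymous (2027). The second benchmark is the standard list-then-select argument.

**Proposition 2.** *If $N\ge Cd$, an exhaustive-search estimator has error at most $C/n$ on $\mathcal T(p,q,0)$. If $p\le1/2$, every estimator has worst-case error at least $c/n$.*

Our main results place efficient students between these benchmarks. For $m\ge2$, define

$$R_m:=\frac dn\Big(\frac dN\Big)^{1/(m-1)}.$$

**Theorem 1.** *Let $m\ge1$ and $p>\Gamma_{m+1}(q)$. There is a constant $C$ such that, with $L=C\log^CN$, the following holds whenever $n\ge L$ and $N\ge Ld$. On every distribution in $\mathcal T(p,q,\nu)$, Algorithm 1 uses $\tilde O(N^3)$ arithmetic operations and satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le L\,R_m+\frac Ln+C\nu^2. \tag{2}$$

*The first term is absent if $N\ge Ld^{(m+1)/2}$, and in particular if $m=1$.*

A *degree-$D$ estimator* is a vector of polynomials of total degree at most $D$ in the entries of $h_1,\dots,h_N$. Its coefficients may be arbitrary measurable functions of all the labels, teacher logits, and flags.

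**Theorem 2.** *Let $m\ge2$ and $p<\Gamma_m(q)$. There is $c>0$ such that the following holds for every $D\ge1$ and $N\le c(D+1)^{-12(m-1)}d^{(m+1)/2}$. Under some prior on $\mathcal T(p,q,0)$, with $\theta^*$ uniform on a sphere, every degree-$D$ estimator satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c(D+1)^{-16}R_m. \tag{3}$$

Theorem 2 is unconditional for polynomials. For general polynomial-time algorithms it is evidence only (Appendix C).

### 3.3 Interpreting the Thresholds

Let $W_i:=\prod_{l=1}^i\frac{2l}{2l+1}$ be the Wallis numbers $W_0=1$, $W_1=\frac23$, $W_2=\frac8{15}$, $W_3=\frac{16}{35},\dots$

**Theorem 3.** *The thresholds satisfy:*

*(a) $\Gamma_m(q)\le W_{\lfloor m/4\rfloor}$ for all $m\ge1$ and $q\in(0,1]$.*

*(b) $\lim_{q\to0}\Gamma_m(q)=W_{\lfloor m/4\rfloor}$ for all $m\ge1$.*

*(c) $\Gamma_m(q)=(1+o(1))\sqrt{\pi/m}$ as $m\to\infty$, uniformly in $q\in(0,1]$.*

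*(d) $\Gamma_3(0.4)\ge0.72$.*

**Precision** Take $N=n$ and $\nu=0$, and suppose that $W_i<p<W_{i-1}$. By (a) and (b), Theorem 1 applies with $m=4i-1$ at every coverage, and Theorem 2 applies with the same $m$ at every coverage $q\le q_0(p)$. This gives Table 1.

*Table 1: Rates for $n=\lceil d^a\rceil$. Algorithm 1 attains them up to logarithms for every $q$. For $q\le q_0(p)$, no estimator of degree $d^{o(1)}$ improves their worst case by more than $d^{o(1)}$.*

| Precision $p$ | Error | Range |
|---|---|---|
| $(2/3,\ 1)$ | $(d/n)^{3/2}$ | $1<a<2$ |
| $(8/15,\ 2/3)$ | $(d/n)^{7/6}$ | $1<a<4$ |
| $(16/35,\ 8/15)$ | $(d/n)^{11/10}$ | $1<a<6$ |
| $(W_i,\ W_{i-1})$ | $(d/n)^{(4i-1)/(4i-2)}$ | $1<a<2i$ |

At the end of each range the rate is $\sqrt d/n$. Just beyond it, the error drops to $\tilde O(1/n)$.

A perfect router lets the student solve for $\theta^*$ from $d$ flagged inputs. In contrast, at small enough constant coverage, precisions 0.99 and 0.67 give the same worst-case exponent.

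**Coverage** The hard instances need not have tiny coverage. By (d), the first row of Table 1 is already tight for a router that flags 40% of the inputs with 70% precision. By (c), as $p\to0$ both theorems apply with values of $m$ equal to $(1+o(1))\pi/p^2$, for every $q$. The exponent is then $1+(1+o(1))p^2/\pi$. In this regime, for a fixed gain in the exponent, a score threshold should be tuned for precision.

## 4 TEACHER-GUIDED SUBSPACE DESCENT

### 4.1 Labels as Hints

Our student never uses the teacher as a target. The teacher proposes a subspace of constant dimension, and the labels determine the step inside it. Each step therefore incurs label noise $\tilde O(1/n)$ instead of $d/n$.

The rate can be anticipated as follows. Suppose the student is at distance $\rho\le\sqrt{d/n}$ from $\theta^*$. The labels give a *hint*, a vector whose correlation with the needed correction is about $a=\rho\sqrt{n/d}$. Since $p>\Gamma_{m+1}(q)$, the correction also appears in a moment tensor of order at most $m+1$ built from the teacher's residuals. Contracting all but two slots of this tensor with hints gives a matrix with signal at least of order $a^{m-1}$ and noise $\sqrt{d/N}$. Progress continues until the two are equal, which is at $\rho^2=R_m$.

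### 4.2 Method

Let $k=m+1$. Let $\mathbf H_j(h)$ be the symmetric tensor with $\langle\mathbf H_j(h),w^{\otimes j}\rangle=H_j(w^\top h)$ for unit $w$. For a tensor $S$ of order $j$, write $S[v_1,\dots,v_{j-2}]$ for its contraction to a $d\times d$ matrix and $S^\flat$ for its $d\times d^{j-1}$ flattening.

The rank $k_0=O(1)$ and the number of rounds $T=\Theta(\log N)$ are set in Appendix B.3. The data are split into three disjoint parts.

- A quarter of the labeled samples gives a scale estimate $\hat a$ (Lemma 1).
- Another quarter is cut into batches of size $b=\lfloor n/(4kT)\rfloor$. A *label estimate* $Z$ is the average of $(y-\frac12)h/\hat a$ over a fresh batch.
- The last half of the $N$ samples supplies pivots and teacher batches of size $B=\lfloor N/(6T)\rfloor$.

**Algorithm 1** Teacher-Guided Subspace Descent

Start from $\theta=0$. Repeat the following $T$ times on fresh data, then return $\theta$.

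1. Draw a pivot sample and let $s$ be its residual $t-\theta^\top h$. Define $f=\lambda\,\mathbb 1\{t-\theta^\top h\le s\}$.
2. Form hints $v_l=Z_l-\theta$ for $1\le l\le k-2$.
3. For $j\le k$, let $\hat S_j$ and $\hat S_j'$ be the averages of $f\,\mathbf H_j(h)$ over two teacher batches.
4. Form $M_1=\hat S_1$ and $M_j=\hat S_j[v_1,\dots,v_{j-2}]$ for $2\le j\le k$. If $d^k\le N^2$, also form $M_j'=\hat S_j^\flat(\hat S_j'^{\,\flat})^\top$ for $2\le j\le k$.
5. Let $V$ be the span of the (up to) $k_0$ leading left singular vectors of each of these matrices.
6. Update $\theta\leftarrow\theta+P_V(Z-\theta)$, where $P_V$ is the orthogonal projection onto $V$.

## 5 CONCLUSION

For a logistic student on Gaussian features, a teacher that is exact on any constant fraction of the inputs permits a polynomial improvement over routed SGD. The extent of this improvement, measured against low-degree estimators, is governed by how many moments the teacher can hide at the router's precision. In the worst case over coverage, that number changes exactly at the Wallis numbers.

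# APPENDIX

## A BASIC FACTS AND INEQUALITIES

Matrix norms without a subscript are operator norms.

**(F1)** For every tensor $A$ of order $j$, $\mathbb E\langle\mathbf H_j(h),A\rangle^2\le\|A\|_F^2$. Hence $\|\mathbb E f\,\mathbf H_j(h)\|_F\le1$ whenever $|f|\le1$. For the orthonormal product Hermite basis $\{H_\alpha\}$ and a unit vector $w$,

$$\mathbb E[H_\alpha(h)\mid w^\top h]=\sqrt{|\alpha|!/\alpha!}\;w^\alpha H_{|\alpha|}(w^\top h).$$

**(F2)** (Hypercontractivity; Janson, 1997.) A polynomial $P$ of degree $D$ in Gaussian variables satisfies $\|P\|_a\le(a-1)^{D/2}\|P\|_2$ for $a\ge2$.

**(F3)** (Tropp, 2016.) Let $X_i$ be independent centered $d_1\times d_2$ matrices, and let $v=\max\{\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|\}$. For an absolute constant $C$,

$$\mathbb E\Big\|\sum X_i\Big\|^2\le C\log^2(d_1+d_2)\big(v+\mathbb E\max_i\|X_i\|^2\big).$$

**(F4)** Joint cumulants are multilinear, and vanish if their arguments split into two independent nonempty groups. They satisfy

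$$\mathbb E\Big[U\prod_{i\in I}X_i\Big]=\sum_{I'\subseteq I}\operatorname{cum}\big(U,(X_i)_{i\in I'}\big)\,\mathbb E\prod_{i\in I\setminus I'}X_i.$$

The cumulant of $s+1$ variables bounded by 1 has absolute value at most $\sum_\pi(|\pi|-1)!\le(s+1)^s$, where $\pi$ ranges over their set partitions.

**(F5)** $\frac14-\frac{x^2}{16}\le\sigma'(x)\le\frac14$. Hence $a(v):=\mathbb E\sigma'(\sqrt v\,z)\in[\frac3{16},\frac14]$ for $v\in[0,1]$ and $z\sim\mathcal N(0,1)$.

**Lemma 1** (Scale). *From a quarter of the labeled samples one can compute $\hat a\in[\frac3{16},\frac14]$ such that $\theta^\circ:=a(\|\theta^*\|^2)\theta^*/\hat a$ satisfies $\mathbb E\|\theta^\circ-\theta^*\|^2\le C/n$. Given $\hat a$, a label estimate from $b$ samples has mean $\theta^\circ$ and covariance at most $8I/b$.*

*Proof.* Stein's identity gives $\mathbb E[(y-\frac12)h]=a(\|\theta^*\|^2)\theta^*$. The second moment matrix of $(y-\frac12)h$ is $I/4$. This proves the last claim.

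For the first claim we may assume $n\ge8$. Let $g(v)=v\,a(v)^2=(\mathbb E[z\sigma(\sqrt v z)])^2$. By (F5), $g'(v)=a(v)\,\mathbb E[z^2\sigma'(\sqrt vz)]\ge\frac3{256}$. Also $a'(v)=\frac12\mathbb E\sigma'''(\sqrt vz)$ is bounded, so $a\circ g^{-1}$ is Lipschitz.

Take the inner product of the averages of $(y-\frac12)h$ over two batches of size $\lfloor n/8\rfloor$. It has mean $g(\|\theta^*\|^2)$ and variance at most $C(1/n+d/n^2)\le 2C/n$. Clip it to $[0,g(1)]$ and apply $a\circ g^{-1}$ to obtain $\hat a$. □

**Lemma 2** (Concentration). *Let $G(h)$ be a $d\times d'$ matrix of polynomials of degree at most $k$, with $d'\le d^k$ and $\mathbb E(u^\top Gv)^2\le\varsigma^2$ for all unit $u,v$. Let $(f_i,h_i)$ be i.i.d. with $|f_i|\le1$ and $h_i\sim\mathcal N(0,I_d)$. If $d\le B\le N$, then with $\Lambda=C_k\log^{k+2}N$,*

$$\mathbb E\Big\|\frac1B\sum_{i=1}^Bf_iG(h_i)-\mathbb E fG(h)\Big\|^2\le\frac{\Lambda\varsigma^2\max(d,d')}B.$$

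*Proof.* Apply (F3). Its variance parameter is at most $\varsigma^2\max(d,d')/B$. By Minkowski's inequality and (F2), for $a=1+\log B$,

$$\mathbb E\max_i\|G(h_i)\|_F^2\le B^{1/a}\big\|\,\|G\|_F^2\big\|_a\le e(2a)^kdd'\varsigma^2.$$

Centering changes this by at most a factor 4. Finally, $dd'/B^2\le d'/B$. □

## B DETAILED PROOFS

### B.1 Proof of Proposition 1

Put $\pi=\sigma(\theta^{*\top}h_j)$. The target in (1) has conditional mean $\pi$. When the teacher is not exact, its conditional variance is

$$\big((1-\lambda_j)^2+\lambda_j^2/2\big)\pi(1-\pi)\ge\pi(1-\pi)/3.$$

By (F5), $\mathbb E[\pi(1-\pi)\|h_j\|^2]\ge\frac3{16}(d-1)$. So the expected conditional variance of the gradient is at least $v:=(1-p)(d-1)/16$.

Let $u_j=\mathbb E\|\theta^j-\theta^*\|^2$. The variance bound and $\sigma'\le\frac14$ give

$$u_{j+1}\ge\alpha_j^2v,\qquad u_{j+1}\ge(1-\alpha_j/2)u_j+\alpha_j^2v.$$

We may assume $u_0,v>0$. Define $a_0=\min(u_0,4v)$ and $1/a_j=1/a_0+j/(8v)$. We show by induction that $u_j\ge a_j$. If $\alpha_j>2$, then $u_{j+1}\ge4v\ge a_{j+1}$. Otherwise, minimizing over $\alpha_j$ gives

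$$u_{j+1}\ge a_j-\frac{a_j^2}{16v}\ge\frac{a_j}{1+a_j/(8v)}=a_{j+1}.$$

Since $n\ge2$, we conclude that $u_n\ge\frac12\min(u_0,8v/n)$. □

### B.2 Proof of Proposition 2

List all $\theta$ with $t_i=\theta^\top h_i$ on at least a fraction $pq/2$ of the last half of the samples. The sets $\{t=\theta^\top h\}$ are hyperplanes in $\mathbb R^{d+1}$ and have VC dimension $O(d)$. By VC uniform convergence, for $N\ge Cd$ all their empirical masses are within $pq/4$ of the true ones, with probability at least $1-2e^{-cN}$.

On this event the list contains $\theta^*$, and every member has true mass at least $pq/4$. Distinct members agree on a null set by *AS1*, so there are at most $4/(pq)$ of them.

Let $V$ be the span of the list if it is this short, and $\{0\}$ otherwise. Output $P_VZ$, with $Z$ computed from the second quarter of the labeled samples. Since $\theta^\circ$ is a multiple of $\theta^*$, Lemma 1 bounds the error by $C/n+Ce^{-cN}=O(1/n)$.

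For the lower bound, let $\lambda\equiv1$ and let $t=\pm e_1^\top h/\sqrt n$ with a fair independent sign. Both $\theta^*=e_1/\sqrt n$ and its negative give precision $1/2$. The KL divergence between the two datasets is at most $n\cdot\frac18\cdot\frac4n=\frac12$, and Le Cam's two-point bound applies. □

### B.3 Proof of Theorem 1

We first show that a random pivot exposes some moment.

**Lemma 3.** *Let $p>\Gamma_k(q)$. There is $\delta\in(0,1)$ with the following property. Suppose that $z\sim\mathcal N(0,1)$, $\Pr(\lambda=1)\ge q$, and $\Pr(|r-z|\le\delta\mid\lambda=1)\ge p-\delta$. Put $G_j(s)=\mathbb E[\lambda\mathbb 1\{r\le s\}H_j(z)]$. If $r'$ is an independent copy of $r$, then $\max_{1\le j\le k}|G_j(r')|\ge\delta$ with probability at least $\delta^2$.*

*Proof.* We claim that, for small enough $\delta$, every such triple has $|G_j(s_0)|>2\delta$ for some $j\le k$ and some $s_0$.

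Otherwise, take counterexamples with $\delta\to0$, and set $r=0$ on $\{\lambda=0\}$ in each. A subsequence converges in law on $\mathbb R\times[-\infty,\infty]\times\{0,1\}$. The variables $H_j(z)$ are uniformly integrable, since $z$ has a fixed law. The limit therefore satisfies $G_j(s)=0$ at every continuity point $s$. It also satisfies $\mathbb E[\lambda H_j(z)]=0$, because letting $s\to\infty$ in each counterexample bounds this expectation by $2\delta$. Hence $\mathbb E[(1-\lambda)H_j(z)]=0$ as well, and so $\mathbb E[H_j(z)\mid r,\lambda]=0$.

In the limit $\Pr(\lambda=1)\ge q$. The portmanteau theorem, applied to the closed sets $\{|r-z|\le\epsilon,\lambda=1\}$, gives $\Pr(r=z\mid\lambda=1)\ge p$. Replacing infinite values of $r$ by 0 preserves these properties and contradicts $p>\Gamma_k(q)$. This proves the claim.

Let $F(s)=\Pr(\lambda=1,r\le s)$. By Cauchy–Schwarz, $F(s_0)>4\delta^2$, and $|G_j(s)-G_j(s_0)|^2\le F(s_0)-F(s)$ for $s\le s_0$. An independent copy $(r',\lambda')$ satisfies $\Pr(\lambda'=1,F(r')<u)\le u$ for $u\ge0$. Take $u=F(s_0)-\delta^2$. With probability at least $\delta^2$ we have $r'\le s_0$ and $F(r')\ge u$, and then $|G_j(r')|\ge\delta$. □

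Fix this $\delta$, and set $k_0=\lceil16/\delta^4\rceil$, $\beta=\delta^6/128$, and $T=\lceil\beta^{-1}\log N\rceil$. Condition on $\hat a$ and on all earlier rounds. Write $\theta^\circ-\theta=\rho w$ with $\rho\ge0$ and $\|w\|=1$. For a large constant $C_1$, define

$$\omega=\nu+\frac{\|\theta^\circ-\theta^*\|}{\sqrt{q\delta}},\qquad \Delta=\frac{\omega^2}{\delta^2}+\frac{C_1}b+\frac db\Big(\frac{C_1\Lambda d}B\Big)^{1/(m-1)}.$$

Omit the last term of $\Delta$ when $N\ge Ld^{k/2}$. In Steps 1–3 we assume $\rho^2\ge\Delta$.

**Step 1: Signal.** By Chebyshev's inequality and *AS3*, $\Pr(|t-\theta^{\circ\top}h|\le\omega\mid\lambda=1)\ge p-\delta$. Since $\omega/\rho\le\delta$, Lemma 3 applies to $z=w^\top h$ and $r=(t-\theta^\top h)/\rho$. So, with probability at least $\delta^2$ over the pivot, there is $j\le k$ such that $S:=\mathbb E[f\,\mathbf H_j(h)]$ satisfies

$$|\langle S,w^{\otimes j}\rangle|\ge\delta,\qquad\|S\|_F\le1.$$

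Condition on such a pivot.

**Step 2: Estimation.** We find a matrix $M$, and a positive multiple $\hat M$ of one of the algorithm's matrices, such that

$$\|M\|_F\le1,\qquad\|M^\top w\|\ge\delta^2,\qquad\mathbb E\|\hat M-M\|^2\le\delta^4/32. \tag{4}$$

In each case below, the first two properties follow directly from Step 1. Taking $C$ large in $L$ makes $\Lambda d/B$ smaller than any given constant.

*Case $j=1$.* Take $M=S$ and $\hat M=M_1$, and apply Lemma 2.

*Case $j\ge2$ and $N<Ld^{k/2}$.* Here $m\ge2$. Put $l=j-2\le m-1$, $M=S[w,\dots,w]$, and $\hat M=\rho^{-l}M_j$. The hints are independent, with mean $\rho w$ and covariance at most $8I/b$. Therefore

$$\operatorname{Cov}(v_1\otimes\dots\otimes v_l)\preceq(\rho^2ww^\top+8I/b)^{\otimes l}-(\rho^2ww^\top)^{\otimes l}.$$

The right side has norm at most $(\rho^2+8/b)^l-\rho^{2l}$. Since $\|S\|_F\le1$, this also bounds $\mathbb E\|S[v_1,\dots,v_l]-\rho^lM\|_F^2$.

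Given the hints, Lemma 2 applies to $\mathbf H_j(h)[v_1,\dots,v_l]$ with $\varsigma=\prod_i\|v_i\|$, by (F1). As $\mathbb E\|v_i\|^2\le\rho^2+8d/b$,

$$\mathbb E\|\hat M-M\|^2\le2\Big[\Big(1+\frac8{b\rho^2}\Big)^l-1\Big]+\frac{2\Lambda d}B\Big(1+\frac{8d}{b\rho^2}\Big)^l.$$

For $\rho^2\ge\Delta$ this is $O_m(1/C_1+\Lambda d/B)$, which gives (4).

*Case $j\ge2$ and $N\ge Ld^{k/2}$.* Let $A,\hat A,\hat A'$ be the flattenings of $S,\hat S_j,\hat S_j'$. Take $M=AA^\top$ and $\hat M=M_j'$, so that

$$\hat M-M=(\hat A-A)\hat A'^\top+A(\hat A'-A)^\top.$$

For a fixed $d\times d^{j-1}$ matrix $Q$, Lemma 2 applies to the $d\times d$ matrix $\mathbf H_j(h)^\flat Q^\top$ with $\varsigma=\|Q\|$. It also gives $\mathbb E\|\hat A'\|^2\le2+2\Lambda d^{j-1}/B$. Taking $Q=\hat A'$ and $Q=A$,

$$\mathbb E\|\hat M-M\|^2\le6\Lambda d/B+4\Lambda^2d^j/B^2.$$

This gives (4) when $C$ is large.

**Step 3: The subspace.** By (4) and Markov's inequality, $\|\hat M-M\|\le\delta^2/4$ with probability at least $1/2$. On this event $\|\hat M\|\le2$, and the $(k_0+1)$-th singular value of $\hat M$ is at most $k_0^{-1/2}+\delta^2/4\le\delta^2/2$. Hence

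$$\tfrac34\delta^2\le\|\hat M^\top w\|\le2\|P_Vw\|+\tfrac12\delta^2,$$

so $\|P_Vw\|\ge\delta^2/8$. Averaging over the pivot gives $\mathbb E\|P_Vw\|^2\ge\beta$.

**Step 4: Recursion.** After the update, the difference from $\theta^\circ$ is the orthogonal sum of $\rho(I-P_V)w$ and $P_V(\theta^\circ-Z)$. The estimate $Z$ is independent of $V$, and $\dim V\le2kk_0$. So, whether or not $\rho^2\ge\Delta$,

$$\mathbb E\rho_{\rm new}^2\le(1-\beta)\rho^2+\beta\Delta+16kk_0/b.$$

Initially $\rho\le4/3$. After $T$ rounds, $\mathbb E\rho^2\le2/N+\Delta+16kk_0/(\beta b)$. Averaging over $\hat a$ and using Lemma 1 proves (2).

**Running time.** The matrix $\mathbf H_j(h)[v_1,\dots,v_{j-2}]$ is a combination of the identity and $O_k(1)$ rank-one matrices. It therefore costs $O(d^2)$ per sample. Full tensors are formed only if $d^k\le N^2$, at cost $O(Bd^k+d^{k+1})=O(N^3)$ per round. We count a singular value decomposition as $O(d^3)$ operations, and the single evaluation of $a\circ g^{-1}$ as one. □

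### B.4 Proof of Theorem 2

**Step 1: The instance.** Take a triple that hides $m$ moments, with coverage at least $q$ and precision strictly above $p$. With a small probability $\eta\in(0,1)$, replace $(r,\lambda)$ by an independent copy. The new triple still hides $m$ moments, has the same coverage, and has precision at least $p$. In addition, the law of $z$ given $(r,\lambda)$ dominates $\eta\varphi(z)\,dz$.

Set

$$c_0=\frac\eta8,\qquad A=(D+1)^4,\qquad\vartheta=\frac{c_0}{4A^3}\Big(\frac dN\Big)^{1/(m-1)},\qquad\rho^2=\frac{c_0\vartheta}{4A}\cdot\frac dn=\frac{c_0^2}{16A^4}R_m.$$

For $c\le(c_0/4)^{m-1}$, the assumption on $N$ gives $\vartheta\ge d^{-1/2}$. Also $A\vartheta\le1/2$ and $\rho^2\le(D+1)^{-16}$.

For a unit vector $w$, let $\theta^*=\rho w$. Draw $(r,\lambda)$ from its conditional law given $z=w^\top h$, and set $t=\rho r$. This distribution belongs to $\mathcal T(p,q,0)$. It suffices to show that every degree-$D$ estimator $F$ satisfies

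$$\mathbb E\|F-w\|^2\ge1-2\vartheta\ge\tfrac12. \tag{5}$$

We prove (5) for $w$ uniform on $\{\pm d^{-1/2}\}^d$. The model and the class of estimators are rotation invariant. So (5) then holds for every rotation of this prior, and hence for their Haar average, which is uniform on the sphere.

Let $Y_i$ consist of $r_i$, $\lambda_i$, and, if $i\le n$, $y_i$. The collection $Y$ is independent of $w$. Given $(w,Y)$, the $h_i$ are independent. The component of $h_i$ orthogonal to $w$ is standard Gaussian and independent of $z_i=w^\top h_i$.

**Step 2: Hermite coefficients.** Let $\zeta_{ij}=\mathbb E[H_j(z_i)\mid Y_i]$ and $U_j=\sum_i\mathbb E\zeta_{ij}^2$. We claim that

$$U_j\le n\rho^2\quad(1\le j\le m),\qquad U_j\le N\quad(j>m). \tag{6}$$

The second bound is Jensen's inequality. For $j\le m$, unlabeled samples contribute zero.

For a labeled sample, write $\Pr(y=1\mid z)=(1+\tau)/2$ with $|\tau|\le\rho|z|/2$. Let $\mathbb E_*$ denote expectation given $(r,\lambda)$. Since $m\ge2$, we have $\mathbb E_*\tau^2\le\rho^2/4$, so each label has conditional probability at least $1/4$. Since $\mathbb E_*H_j=0$,

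$$\mathbb E\zeta_{ij}^2=\mathbb E\sum_y\frac{(\mathbb E_*[H_j\tau])^2}{4\Pr(y\mid r,\lambda)}\le2\,\mathbb E\big[\mathbb E_*H_j^2\cdot\rho^2/4\big]\le\rho^2.$$

**Step 3: A variance bound.** Because $\sigma(-1)>1/4$, the law of $z_i$ given $Y_i$ dominates $\frac\eta4\mathbb 1\{|z|\le1/\rho\}\varphi(z)\,dz$. Let $P=\sum_\alpha P_\alpha H_\alpha$ be a polynomial on $\mathbb R^d$ of degree at most $D$. Under the standard Gaussian law, Cauchy–Schwarz and (F2) give

$$\mathbb E\big[P^2\mathbb 1\{|z|>1/\rho\}\big]\le3^D\sqrt2\,e^{-1/(4\rho^2)}\,\mathbb EP^2\le\tfrac12\mathbb EP^2.$$

Hence $\mathbb E[P(h_i)^2\mid w,Y]\ge c_0\sum_\alpha P_\alpha^2$. Applying this to $P$ minus its conditional mean yields

$$\mathbb E[P(h_i)^2\mid w,Y]\ge\Big(\sum_\alpha P_\alpha X_{i,\alpha}\Big)^2+c_0\sum_{\alpha\ne0}P_\alpha^2, \tag{7}$$

where, by (F1),

$$X_{i,\alpha}:=\mathbb E[H_\alpha(h_i)\mid w,Y]=\zeta_{i,|\alpha|}\sqrt{|\alpha|!/\alpha!}\;w^\alpha.$$

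**Step 4: Reduction to cumulants.** Fix $Y$ and a coordinate $a$. Expand $F_a=\sum_{\boldsymbol\alpha}f_{\boldsymbol\alpha}\prod_iH_{\alpha_i}(h_i)$, where $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_N)$. Let $I(\boldsymbol\beta)=\{i:\beta_i\ne0\}$. Write $\boldsymbol\alpha\supseteq\boldsymbol\beta$ if $\alpha_i=\beta_i$ for all $i\in I(\boldsymbol\beta)$, and define

$$g_{\boldsymbol\beta}=\sum_{\boldsymbol\alpha\supseteq\boldsymbol\beta}f_{\boldsymbol\alpha}\,\mathbb E_w\prod_{i\notin I(\boldsymbol\beta)}X_{i,\alpha_i}.$$

This vanishes when the total degree $|\boldsymbol\beta|$ exceeds $D$.

Inequality (7) compares two positive semidefinite forms, so it is preserved under tensor products over $i$. Tensorizing, and then applying Jensen's inequality in $w$, gives

$$\mathbb E[F_a^2\mid Y]\ge\sum_{\boldsymbol\beta}c_0^{|I(\boldsymbol\beta)|}g_{\boldsymbol\beta}^2.$$

By (F4), $\mathbb E[w_aF_a\mid Y]=\sum_{\boldsymbol\beta}\kappa_{a,\boldsymbol\beta}\,g_{\boldsymbol\beta}$, where $\kappa_{a,\boldsymbol\beta}=\operatorname{cum}_w\big(w_a,(X_{i,\beta_i})_{i\in I(\boldsymbol\beta)}\big)$. Cauchy–Schwarz over $\boldsymbol\beta$, $a$, and $Y$ now gives

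$$(\mathbb E\langle F,w\rangle)^2\le\Xi\cdot\mathbb E\|F\|^2,\qquad\Xi:=\mathbb E_Y\sum_a\sum_{|\boldsymbol\beta|\le D}c_0^{-|I(\boldsymbol\beta)|}\kappa_{a,\boldsymbol\beta}^2.$$

Thus $\mathbb E\|F-w\|^2\ge1-\Xi$. It remains to show that $\Xi\le2\vartheta$.

**Step 5: Counting.** The term $\boldsymbol\beta=0$ vanishes. Fix a support $i_1<\dots<i_s$ and degrees $j_1,\dots,j_s\ge1$ with sum $J\le D$. The multinomial factors in $X_{i,\beta_i}^2$ turn sums over multi-indices into sums over ordered tuples. The corresponding squared cumulants therefore add up to $K\prod_l\zeta_{i_lj_l}^2$, where

$$K=\sum_{a\in[d]}\ \sum_{\mathbf a_1\in[d]^{j_1},\dots,\mathbf a_s\in[d]^{j_s}}\operatorname{cum}(w_a,w_{\mathbf a_1},\dots,w_{\mathbf a_s})^2,$$

and $w_{\mathbf a}$ is the product of the coordinates listed in $\mathbf a$.

By (F4), each summand is at most $(s+1)^{2s}d^{-(J+1)}$. A nonzero summand satisfies two constraints.

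- Every index occurs an even number of times, by sign symmetry. So there are at most $(J+1)/2$ distinct indices.
- The $s+1$ monomials cannot be split into two groups with disjoint indices. They can therefore be ordered, starting from $w_a$, so that each shares an index with an earlier one. So there are at most $J+1-s$ distinct indices.

At most $d^vv^{J+1}$ tuples use $v$ or fewer distinct indices, and here $v\le D$. Consequently,

$$K\le A^J\min\{d^{-(J+1)/2},\,d^{-s}\}.$$

Write $\vartheta=d^{-\xi/2}$ with $\xi\in[0,1]$. Bounding the minimum by the geometric mean with weights $\xi$ and $1-\xi$ gives

$$K\le\vartheta\prod_{l=1}^s\frac{A^{j_l}\vartheta^{j_l-2}}d.$$

Now sum over supports and degrees. Since the $Y_i$ are independent,

$$\Xi\le\vartheta\sum_{s\ge1}\frac{\Psi^s}{s!},\qquad\Psi:=\frac1{c_0d}\sum_{j\ge1}U_jA^j\vartheta^{j-2}.$$

By (6) and $A\vartheta\le1/2$,

$$\Psi\le\frac2{c_0}\Big[\frac{n\rho^2A}{d\vartheta}+\frac NdA^{m+1}\vartheta^{m-1}\Big]\le\frac2{c_0}\Big[\frac{c_0}4+\frac{c_0}4\Big]=1,$$

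where we used $m+1\le3(m-1)$. Hence $\Xi\le(e-1)\vartheta$, which proves (5). □

### B.5 Proof of Theorem 3

We use the following *completion*. Suppose that, under some law of $(z,r)$, the moments of $z$ given $r$ are Gaussian up to order $m$, and $z$ has density $\psi\le\varphi/q$ with $q<1$. With probability $q$, draw from this law and set $\lambda=1$. Otherwise draw $z$ from $(\varphi-q\psi)/(1-q)$ and set $r=\lambda=0$. The resulting triple hides $m$ moments, so $\Gamma_m(q)$ is at least the original probability that $r=z$.

**Part (a).** Let $\ell=\lfloor m/2\rfloor$ and $K_\ell(z,r)=\sum_{j=0}^\ell H_j(z)H_j(r)$. If $m$ moments are hidden, then $\mathbb E[K_\ell(z,r)^2\mid r,\lambda]=K_\ell(r,r)$. Keeping only the event $z=r$ gives

$$\Pr(z=r\mid r,\lambda)\le1/K_\ell(r,r).$$

The identities $H_j'=\sqrt jH_{j-1}$ and $zH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ imply

$$(H_{j+1}^2+H_j^2)'=2zH_j^2.$$

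Group the terms of $K_\ell(r,r)$ in consecutive pairs, leaving at most the constant $H_0^2$. Each pair is minimized at 0, and so is the sum. With $i=\lfloor\ell/2\rfloor=\lfloor m/4\rfloor$, induction on $i$ gives

$$K_\ell(0,0)=\sum_{l=0}^i\binom{2l}l4^{-l}=(2i+1)\binom{2i}i4^{-i}=1/W_i.$$

**Part (b).** By monotonicity in $m$, it suffices to treat $m=4i+3$. Fix $p\in(0,W_i)$. On polynomials of degree at most $m$, define $\mathcal L_r(P)=\int P\varphi-pP(r)$.

A nonnegative such polynomial is a sum of squares $Q^2$ with $\deg Q\le2i+1$. By Cauchy–Schwarz,

$$Q(0)^2\le K_{2i+1}(0,0)\int Q^2\varphi=W_i^{-1}\int Q^2\varphi.$$

Thus $\mathcal L_0(P)>0$ for every nonzero $P\ge0$.

Let $\mathcal C$ be the convex cone of functionals $P\mapsto\int Pg$, where $g\ge0$ is bounded and compactly supported. If $\mathcal L_0$ were not interior to $\mathcal C$, separation would give a nonzero $P\ge0$ with $\mathcal L_0(P)\le0$. So $\mathcal L_0$ is interior to a simplex with vertices in $\mathcal C$.

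For $r$ in a small interval around 0, $\mathcal L_r$ stays in this simplex. It is then represented by a convex combination $g_r$ of the functions at the vertices, with coefficients continuous in $r$.

Draw $r$ uniformly from this interval, and draw $z$ from $p\delta_r+g_r(z)\,dz$. This is a probability measure with Gaussian moments up to order $m$. The marginal density of $z$ is bounded and compactly supported, so it is at most $\varphi/q_0$ for some $q_0\in(0,1)$. Completion gives $\Gamma_m(q_0)\ge p$.

**Part (c).** Wallis' formula gives $W_{\lfloor m/4\rfloor}\sim\sqrt{\pi/m}$. By (a) and monotonicity in $q$, it remains to bound $\Gamma_m(1)$ from below. We start from a teacher that reports $z$ modulo a period $s$, and correct its moments.

*A Fourier bound.* For a complex polynomial $P$ of degree at most $m$, put $\|P\|_1=\int|P|\varphi$ and

$$F_P(\xi)=\int P(z)e^{\mathrm i\xi z}\varphi(z)\,dz=\tilde P(\xi)e^{-\xi^2/2},$$

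where $\tilde P$ is a polynomial of degree at most $m$. Substitute $\xi=\sqrt{m/2}\,(\zeta+\zeta^{-1})$, and consider

$$\tilde P(\xi)\,\zeta^{-m}\exp\big(-\tfrac m2(1+\zeta^{-2})\big).$$

This function is analytic on $|\zeta|\ge1$, including at infinity. On the unit circle, $\xi$ is real and its modulus equals $|F_P(\xi)|\le\|P\|_1$. The maximum principle at $\zeta=\pm e^u$, for $u>0$, gives

$$|F_P(\pm\sqrt{2m}\cosh u)|\le\|P\|_1\exp\big(-m(\tfrac12\sinh2u-u)\big). \tag{8}$$

Fix $\delta>0$, and let $\omega=(1+\delta)\sqrt{2m}$ and $s=2\pi/\omega$. For an integer $l\ne0$, let $\epsilon_l$ be the exponential factor in (8) at $\cosh u=(1+\delta)|l|$. The quantity $\frac12\sinh2u-u$ is then positive, independent of $m$, and of order $l^2$. So $\epsilon:=\sum_{l\ne0}\epsilon_l\to0$ as $m\to\infty$.

*Correcting the moments.* By (8) and the Hahn–Banach theorem in $L^1(\varphi)$, there are functions $g_l$ with $|g_l|\le\epsilon_l$ and $F_P(l\omega)=\int Pg_l\varphi$ for all such $P$. Define

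$$g(r,z)=\operatorname{Re}\sum_{l\ne0}g_l(z)e^{-\mathrm il\omega r},\qquad\mu_r=s\sum_{l\in\mathbb Z}\varphi(r+ls)\,\delta_{r+ls}.$$

Then $|g|\le\epsilon$. For real $P$ of degree at most $m$, Poisson summation gives

$$\int P\,d\mu_r=\sum_{l\in\mathbb Z}F_P(l\omega)e^{-\mathrm il\omega r}=\int P(z)\big(1+g(r,z)\big)\varphi(z)\,dz.$$

It follows that

$$\frac{\mu_r+(\epsilon-g(r,z))\varphi(z)\,dz}{1+\epsilon} \tag{9}$$

is a probability measure with exactly Gaussian moments up to order $m$.

Draw $r$ uniformly from $[-s/2,s/2]$, draw $z$ from (9), and set $\lambda=1$. Over $r$, the measure $\mu_r$ averages to $\varphi(z)\,dz$ and $g$ averages to zero. So $z$ is standard Gaussian. Finally,

$$\Pr(r=z)=\frac1{1+\epsilon}\int_{-s/2}^{s/2}\varphi=\frac{1-o(1)}{1+\delta}\sqrt{\frac\pi m}.$$

Since $\delta$ was arbitrary, (c) follows.

**Part (d).** Draw $r$ uniformly from $[-\frac12,\frac12]$. The cubic $(z-r)(z^2-3rz-4)$ has Gaussian mean zero. Hence the interpolatory quadrature on its three roots reproduces the Gaussian moments up to order 3. Lagrange interpolation gives the weights

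$$\frac3{4+2r^2}\ \text{ at }r,\qquad\frac{16-z^2}{2(z^2+2)(z^2+4)}\ \text{ at each other root }z.$$

The other roots satisfy $z^2\in[1.92,8.34]$, so all weights are positive. Draw $z$ from this quadrature. By Jensen's inequality, $\Pr(z=r)\ge3/(4+2/12)=0.72$.

It remains to check that $0.4\psi\le\varphi$ for the density $\psi$ of $z$. On $[-\frac12,\frac12]$, we have $0.4\psi\le0.3<\varphi(\frac12)$. On the outer branches, $r=(z-4/z)/3$, so

$$\psi(z)=\frac{16-z^2}{6z^2(z^2+2)}.$$

With $u=z^2$, the required inequality is

$$\frac{(16-u)e^{u/2}}{u(u+2)}\le\frac{15}{\sqrt{2\pi}}=5.98\ldots$$

The logarithm of the left side has second derivative $u^{-2}+(u+2)^{-2}-(16-u)^{-2}$, which is positive on $[1.92,8.34]$. Its maximum is therefore at an endpoint, and the two endpoint values are below 4.9 and 5.8. Completion proves (d). □

## C LIMITATIONS AND FUTURE WORK

- Theorem 2 concerns polynomial estimators, and Algorithm 1 is not itself a polynomial. Low-degree bounds can mispredict computational thresholds when some samples are noiseless (Jia & Vijayaraghavan, 2026; Compton & Schramm, 2026). Our bound survives adding any independent noise to the teacher's logits, since conditioning on that noise leaves a degree-$D$ estimator. We have no reduction from a standard hardness assumption.
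- The lower bound is a worst case over teachers and routers of given precision and coverage. We do not claim that Bayesian training produces the hard instances. The coverage $q_0(p)$ can be very small when $p$ is just below a Wallis number, and we do not compute $\Gamma_m(q)$ for general $q$.
- The constants in Theorem 1, including the algorithm's rank and number of rounds, come from a compactness argument and are not explicit. We report no experiments.
- The bound (2) improves on $d/n$ only when $\nu^2\ll d/n$. Noisier experts, more than two classes, and non-Gaussian features are not treated.
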